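# A square-root threshold for the convergence of strategies in weakened fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weakened fictitious play lets the players of a zero-sum matrix game mix over strategies that are nearly best against the past. Van der Genugten asked when the average strategies converge. We study this question for a tolerance at stage $n$ of $dn^\delta$ times the pay-off range, with $d>0$ and $0\le\delta<1$. For every $d$ and $\delta$, his uniform and proportional update rules fail in a suitable game. For logit updates, and for updates generated by a strongly convex Lipschitz penalty, there is a threshold at $\delta=1/2$. Above it the strategies converge in every game and from every start. Below it they fail to converge in one $14\times14$ game from suitable starts. At the threshold the constant matters. For pay-offs in $[0,1]$, logit updates with learning rate $c/\sqrt n$ converge without averaging, in every game and from every start, if and only if $c\le2$. With the usual rate $\sqrt{8\ln r/n}$, even the averages fail to converge from the uniform start in some $r\times r$ game, for every large $r$.

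*AMS subject classification.* Primary 91A05, 91A26.

*Key words:* convergence of strategies, fictitious play, exponential weights, zero-sum games.

## 1 Introduction

Let $A\in\mathbb R^{r\times s}$ be the pay-off matrix of a two-person zero-sum game. An iterative method for solving the game should deliver both its value and a pair of optimal strategies. For fictitious play (Brown [1951]), convergence to the value was established by Robinson [1951]. Van der Genugten [1998] allowed each player to mix over all pure strategies whose cumulative pay-off lies within a tolerance of the best one. Leslie and Collins [2006] showed that the value is still reached if the tolerance at stage $n$ is $o(n)$.

These results make every limit point of the average strategies optimal. They do not give convergence when there are several optimal strategies. Van der Genugten [1998, sections 4 and 8] left this problem open and put forward a proportional update rule as a candidate. For tolerance zero, Moon [2026] recently proved non-convergence in a class of games in which a player's optimal set has positive measure and consists of completely mixed strategies. This does not decide the weakened case, because a growing tolerance may absorb the score differences that keep the play moving.

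We obtain three results, for tolerances of order $n^\delta$ with $0\le\delta<1$. They are stated precisely in section 2.

Firstly, the proportional rule fails for every such tolerance, and so does the uniform rule. The counterexamples start from zero scores and uniform first moves.

Secondly, for the logit rule and for rules given by a strongly convex Lipschitz penalty, the critical order is $\sqrt n$. If $\delta>1/2$, then even the unaveraged updates converge, and they select the optimal strategies of least penalty. If $\delta<1/2$, there are a game and a start for which the averages oscillate for ever.

Thirdly, we treat the critical order for the logit rule, which is the exponential weights algorithm with a decreasing learning rate. We find the exact constant for convergence of the updates. We also show that the tuning of Cesa-Bianchi and Lugosi [2006, section 2.3] can leave the averages without a limit.

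With a constant learning rate, exponential weights is known to move away from interior equilibria (Bailey and Piliouras [2018]). Convergence of the updates is usually obtained by changing the algorithm, for instance by an optimistic correction (Daskalakis and Panageas [2019]). Here the decrease of the learning rate suffices. It acts like the anchoring term in the Euclidean method of Ryu, Yuan and Yin [2019]. Our Lyapunov function is the Fenchel coupling of Mertikopoulos and Sandholm [2016].

Non-convergence of the averages of exponential weights is known in non-zero-sum games (Daskalakis et al. [2010]). We know of no earlier zero-sum example with a decreasing learning rate. Our construction uses three earlier ideas. The first is Moon's use of inessential strategies to turn the play back at the boundary of the optimal set. The second is the growth of the scores at each switch in a cycle, studied by Bailey and Piliouras [2019] and by Lazarsfeld et al. [2025]. The third is the coupling of rock-paper-scissors games, which Wang [2025] used to slow down fictitious play.

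Convergence is proved in section 3. Sections 4 to 6 contain the counterexamples, and section 7 lists what remains open.

## 2 Update rules for weakened fictitious play

Player I maximizes and has mixed strategies $\Delta^r$ (row vectors). Player II has mixed strategies $\Delta_s$ (column vectors). We assume $a=\max a_{ij}-\min a_{ij}>0$. Throughout, the *tolerance* is
$$\tau(n)=a\,d\,n^\delta,\qquad d>0,\quad 0\le\delta<1. \tag{2.1}$$
This is the family used in van der Genugten's experiments.

**Definition 2.1** A *start* consists of score vectors $U(0),V(0)$ and first moves $\lambda(1)\in\Delta^r$, $\mu(1)\in\Delta_s$. The *standard start* has zero scores and uniform first moves. Given *updates* $\lambda(n),\mu(n)$, put
$$U(n)=U(n-1)+A\mu(n),\qquad V(n)=V(n-1)+\lambda(n)A,$$
$$p(n)=\frac1n\sum_{k=1}^n\lambda(k),\qquad q(n)=\frac1n\sum_{k=1}^n\mu(k).$$

A rule determines the updates for $n\ge2$. We state the rules for player I. Player II applies them to $-V$ and $q$.

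**Definition 2.2** Strategy $i$ is *eligible* at stage $n$ if $U_i(n-1)\ge\max U(n-1)-\tau(n)$.

a) The *uniform rule* takes $\lambda(n)$ uniform on the eligible strategies.

b) The *proportional rule* takes $\lambda(n)$ proportional to $p(n-1)$ on the eligible strategies and zero elsewhere. If $p(n-1)$ vanishes on all eligible strategies, it uses a).

c) A *penalty* is a continuous function $\psi$ on $\Delta^r$ that is $1$-strongly convex for the norm $\|\cdot\|_1$. The corresponding *penalized rule* is
$$\lambda(n)=\arg\max_{\lambda\in\Delta^r}\{\lambda U(n-1)-\tau(n)\psi(\lambda)\}.$$

Rules a) and b) are (3.6) and (3.7) of van der Genugten [1998]. We call them the *cut-off rules*.

The penalty $\sum\lambda_i\ln\lambda_i$ gives the *logit rule*
$$\lambda_i(n)\propto\exp\{U_i(n-1)/\tau(n)\}.$$
Its *learning rate* is $1/\tau(n)$. It is weakened fictitious play in the wider sense of Leslie and Collins [2006].

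If $\psi$ has Lipschitz constant $\Lambda$ for $\|\cdot\|_1$, a strategy more than $2\Lambda\tau(n)$ below the maximum gets weight zero. Otherwise, moving its weight to a best strategy would increase the objective. So Lipschitz penalties give weakened fictitious play in the original sense. Examples are $\frac r2\|\lambda\|_2^2$ and $2\sum(\lambda_i+1/r)\ln(\lambda_i+1/r)$.

**Theorem 2.3**

a) Let the players use penalties $\psi_1$ and $\psi_2$. Suppose that $\delta>1/2$, or that $\delta=1/2$ and $d>1/2$. Then for every game and every start
$$\lambda(n)\to p^*,\quad\mu(n)\to q^*,\quad\text{and hence}\quad p(n)\to p^*,\quad q(n)\to q^*,$$
where $p^*$ and $q^*$ minimize $\psi_1$ and $\psi_2$ over the players' optimal strategies.

b) If both players use the logit rule, this also holds for $\delta=d=1/2$.

c) For the logit rule and all remaining $(d,\delta)$, the sequence $(\lambda(n),\mu(n))$ does not converge in matching pennies, if the initial scores are zero and the first moves are not both uniform.

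**Theorem 2.4** Let both players use the same rule. In each of the following cases neither $p(n)$ nor $q(n)$ converges. In fact, the probability of a fixed set of pure strategies has both $1/3$ and $2/3$ as limit points.

a) The uniform or the proportional rule, with arbitrary $d$ and $\delta$, from the standard start, in a game depending on $d$ and $\delta$.

b) The logit rule or the rule of any Lipschitz penalty on $\Delta^{14}$, from a suitable start, in the game $G$ of section 4. Here $\delta<1/2$, or $\delta=1/2$ and $d\le d_0$, where $d_0>0$ depends only on the penalty.

c) The logit rule, with $d$ and $\delta$ as in b), from the standard start, in a game depending on $d$ and $\delta$.

d) The logit rule with learning rate $c\sqrt{\ln r/n}$, from the standard start, in a suitable $r\times r$ game with pay-offs in $[0,1]$. Here $c>0$ is arbitrary and $r$ is any sufficiently large integer, depending on $c$.

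Theorem 2.3 is proved in section 3. Theorem 2.4 is derived in section 6 from the main theorem 5.1.

## 3 Convergence of strategies

After a shift and a change of scale we may assume $a=1$ and $|a_{ij}|\le1/2$. Write $\tau_n=\tau(n)$ and $\beta_n=\tau_{n+1}-\tau_n$.

For pairs $x=(\lambda,\mu)$ and $x'=(\lambda',\mu')$ define
$$\|x\|^2=\|\lambda\|_1^2+\|\mu\|_1^2,\qquad [x,x']=\lambda A\mu'-\lambda'A\mu .$$
The bracket is bilinear, and
$$[x,x']=-[x',x],\qquad |[x,x']|\le\tfrac12\|x\|\,\|x'\|. \tag{3.1}$$
Let $X=\Delta^r\times\Delta_s$. For $x\in X$ the number $\max_{y\in X}[y,x]$ is non-negative. It is zero exactly when $x$ is a pair of optimal strategies.

Put $x^*=(p^*,q^*)$ and $\Psi(x)=\psi_1(\lambda)+\psi_2(\mu)$, normalized so that $\Psi(x^*)=0$. By strong convexity, if $\ell$ is affine and $\hat x$ maximizes $\ell-t\Psi$ on $X$ for some $t>0$, then
$$\ell(x)-t\Psi(x)\le \ell(\hat x)-t\Psi(\hat x)-\tfrac t2\|x-\hat x\|^2,\qquad x\in X. \tag{3.2}$$

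Finally, let $x_n=(\lambda(n),\mu(n))$ and $Z_n(x)=\lambda U(n)-V(n)\mu$. Then $Z_n=Z_{n-1}+[\,\cdot\,,x_n]$. For $n\ge2$, the point $x_n$ maximizes $Z_{n-1}-\tau_n\Psi$.

**Lemma 3.1** If $\delta>0$, then for every $y\in X$
$$\limsup_{n\to\infty}\frac1{\tau_n}\sum_{k=2}^{n-1}\beta_k[y,x_{k+1}]\le0 .$$

**Proof.** Let $F_n=\max_X(Z_{n-1}-\tau_n\Psi)$. By (3.1) and (3.2),
$$\begin{aligned}F_{n+1}&\le F_n-\tfrac{\tau_n}2\|x_{n+1}-x_n\|^2+[x_{n+1}-x_n,x_n]-\beta_n\Psi(x_{n+1})\\&\le F_n+\frac1{4\tau_n}+\beta_n\max|\Psi|.\end{aligned}$$
Hence $Z_n(y)\le O(n^\delta+n^{1-\delta})$. So for each $\eta>0$ the partial sums of $[y,x_{k+1}]-\eta$ are bounded above. The $\beta_k$ are positive and non-increasing. By Abel summation, the partial sums of $\beta_k([y,x_{k+1}]-\eta)$ are also bounded above. Divide by $\tau_n$, let $n\to\infty$, and then let $\eta\to0$. ■

**Lemma 3.2** For every $\varepsilon>0$ there are $M\ge0$ and $y\in X$ such that
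$$\Psi(x)+M[y,x]\ge\tfrac12\|x-x^*\|^2-\varepsilon,\qquad x\in X.$$

**Proof.** By compactness, $\min_x\{\Psi(x)+M\max_y[y,x]\}\to0$ as $M\to\infty$. Given $\eta>0$, the minimax theorem therefore provides $M$ and $y$ such that $\mathcal L=\Psi+M[y,\cdot\,]\ge-\eta$ on $X$. If $\hat x$ minimizes $\mathcal L$, then (3.2) gives
$$\mathcal L(x)\ge\tfrac12\|x-\hat x\|^2-\eta .$$
Since $\mathcal L(x^*)\le0$, we have $\|x^*-\hat x\|^2\le2\eta$. As $X$ is bounded, the assertion follows for small $\eta$. ■

**Proof of theorem 2.3.**

a) Put
$$D_n=\tfrac12\|x_n-x^*\|^2,\qquad E_n=\max_{x\in X}\{Z_{n-1}(x-x^*)-\tau_n\Psi(x)\}.$$
For $n\ge2$ the maximum is attained at $x_n$. So (3.2) gives $E_n\ge\tau_nD_n$, and also
$$E_{n+1}\le E_n-\tfrac{\tau_n}2\|x_{n+1}-x_n\|^2+[x_{n+1}-x^*,x_n]-\beta_n\Psi(x_{n+1}).$$
Since $[x_{n+1}-x^*,x_{n+1}]=[x_{n+1},x^*]\le0$, we have
$$[x_{n+1}-x^*,x_n]\le\tfrac12\|x_{n+1}-x^*\|\,\|x_n-x_{n+1}\|.$$
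Maximize over $\|x_n-x_{n+1}\|$ and apply lemma 3.2. This yields
$$E_{n+1}\le E_n+\beta_n\{\rho_nD_{n+1}+\varepsilon+M[y,x_{n+1}]\},\qquad \rho_n=\frac1{4\tau_n\beta_n}-1 .$$
The sequence $\rho_n$ has a limit $\rho$. It equals $-1$ if $\delta>1/2$ and $1/(2d^2)-1$ if $\delta=1/2$.

Let $D=\limsup D_n$, which is finite. Sum the last inequality, divide by $\tau_n$, use lemma 3.1, and let $\varepsilon\to0$. We obtain
$$D\le\limsup E_n/\tau_n\le\max(\rho,0)\,D. \tag{3.3}$$
Under the assumptions of a) we have $\rho<1$. Therefore $D=0$.

b) Now $\rho=1$, and $E_n/\tau_n=\mathrm{KL}(p^*\|\lambda(n))+\mathrm{KL}(q^*\|\mu(n))$. We use the refined Pinsker inequality
$$\mathrm{KL}(p\|p')\ge\tfrac12\|p-p'\|_1^2+\tfrac1{36}\|p-p'\|_1^4$$
(see Fedotov, Harremoës and Topsøe [2003]). It gives $E_n/\tau_n\ge D_n+D_n^2/18$. So (3.3) again forces $D=0$.

c) Take $A=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Let $w_n$ be the vector $(U_1-U_2,V_2-V_1)$ at time $n-1$, divided by $2\tau_n$. The hyperbolic tangents of its coordinates are $\lambda_1(n)-\lambda_2(n)$ and $\mu_1(n)-\mu_2(n)$. With $f(u,v)=\ln\cosh u+\ln\cosh v$ and $J(u,v)=(v,-u)$ we have
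$$w_{n+1}=\frac{\tau_n}{\tau_{n+1}}w_n',\qquad w_n'=w_n+\frac{J\nabla f(w_n)}{2\tau_n}.$$
Convexity gives $f(w'_n)\ge f(w_n)$. Since $w_2\ne0$, no later $w_n$ is zero.

Suppose that the updates converge. As $\tau_n=o(n)$, their limits are best replies to each other. So they are uniform, and $w_n\to0$.

Near $0$, both $|\nabla f(w)|^2$ and $w\cdot\nabla f(w)$ equal $(2+o(1))f(w)$, and the Hessian of $f$ tends to the identity. Taylor's formula then gives
$$\frac{f(w_{n+1})}{f(w_n)}=\Big(1+\frac{1+o(1)}{4d^2n^{2\delta}}\Big)\Big(1-\frac{2\delta+o(1)}n\Big).$$
For large $n$ this exceeds $1$ if $\delta<1/2$, or if $\delta=1/2$ and $d<1/2$. This contradicts $w_n\to0$. ■

## 4 A game with two cycles

Let
$$k=\begin{pmatrix}3\\2\\1\end{pmatrix},\qquad R=\begin{pmatrix}0&-1&2\\1&0&-3\\-2&3&0\end{pmatrix}.$$
Indices are taken modulo $3$. Then $R_{i+1,i}=k_{i+2}$, and $k$ spans the kernel of $R$.

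The skew-symmetric game $G$ has two *blocks* of six strategies and two further strategies, called *exits*. Each block contains $k_i$ identical strategies of *type* $i$. For $b\in\{1,2\}$ write $b'=3-b$. The pay-offs are as follows.

- Inside a block, type $i$ receives $R_{ij}$ against type $j$.
- Exit $b$ wins $1$ against block $b$ and loses $2$ against block $b'$.
- The two blocks draw against each other, and so do the two exits.

We consider $G$ itself, or a skew-symmetric game that contains $G$ and has entries bounded by $20$ in absolute value. Both players use the same rule and the same first move, and $V(0)$ is the transpose of $-U(0)$. They then make the same update $x(n)$ at every stage. We write $z(n)=U(n)$. Identical strategies are always given equal initial scores.

For block $b$ we use the following notation:

- $\bar z_b$ is the mean of its six scores;
- $y^b\in\mathbb R^3$ lists the scores of its types minus $\bar z_b$, so that $k\cdot y^b=0$;
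- $h_b=\max y^b$ is its *amplitude*, and $H_b=\bar z_b+h_b$ is its *height*;
- $P_b(n)$ is its weight in $x(n)$;
- $X^b(n)\in\mathbb R^3$ lists the cumulative weights of its types.

Note that $\|y^b\|_\infty\le5h_b$. Let $W_b$ be the score of exit $b$ and $e_b(n)$ its weight. Apart from the contribution of strategies outside $G$, the increments in one stage are
$$\Delta y^b=R\,\Delta X^b,\qquad \Delta\bar z_b=2e_{b'}-e_b,\qquad \Delta W_b=P_b-2P_{b'}. \tag{4.1}$$

The idea is as follows. While block 1 is played, its amplitude grows and lifts it far above block 2. Meanwhile exit 1 catches up. It then hands the play over to block 2, which in turn pulls away. If the amplitudes grow faster than the tolerance, the blocks never settle into a mixture.

From now on the rule is a cut-off rule, the logit rule, or the rule of a Lipschitz penalty. In each case there is a constant $C$ such that for all strategies $i,j$ of $G$
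$$x_i(n)\le C\exp\{-(z_j(n-1)-z_i(n-1))/\tau(n)\}. \tag{4.2}$$
The amplitudes will have order
$$\sigma(n)=\sqrt{n\,\nu(n)},\qquad \nu(n)=\begin{cases}\tau(n)&\text{for a cut-off rule,}\\1&\text{for a penalized rule.}\end{cases}$$

## 5 The main theorem

Fix the rule and a number $\tau_0>0$. Call a time $m$ *$\varepsilon$-admissible* if $\tau_0\le\tau(m)\le\varepsilon\sigma(m)$ and the strategies outside $G$ satisfy the following condition.

- For a cut-off rule, they are ineligible at all stages after $m$.
- For the logit rule, their combined weight is at most $\varepsilon$ at each stage after $m$, and its sum over all these stages is at most $\tau(m)$.
- For a Lipschitz penalty, there are no such strategies.

Given constants $\kappa,K>0$, we say that block $b$ is *in charge* at time $m$ if, with $\sigma=\sigma(m)$,
$$\kappa\sigma\le h_b\le K\sigma,\qquad 5\kappa\sigma\le h_{b'}\le K\sigma, \tag{5.1}$$
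$$\kappa\sigma\le H_b-H_{b'}\le K\sigma,\qquad \kappa\sigma\le H_b-W_{b'}\le K\sigma, \tag{5.2}$$
$$m/8\le H_b-W_b\le2m. \tag{5.3}$$
For the proportional rule we also require $\|y^j-RX^j\|_\infty\le K\sigma$ for $j=1,2$. By (4.1), this last condition persists after an admissible time.

**Theorem 5.1** There are constants $K\ge25$, $0<\kappa\le1/25$ and $\varepsilon_0>0$, depending only on the rule and on $\tau_0$, with the following property. If a block is in charge at an $\varepsilon_0$-admissible time $m$, then the other block is in charge at some time $m'\in[1.1m,4m]$. Between $m$ and $m'$ the exits receive total weight at most $K\sigma(m)$.

The proof needs three lemmas. In them, and in the proof itself, we consider an arbitrary sequence of plays with $\varepsilon$-admissible times $m$, where $\varepsilon\to0$. The parameters $d,\delta$ may vary along the sequence. It suffices to prove the conclusion far enough along every such sequence.

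We abbreviate $\tau(m),\sigma(m),\nu(m)$ to $\tau,\sigma,\nu$. Then $\tau=o(\sigma)$ and $\sigma=o(m)$. On $[m,5m]$ the tolerance lies between $\tau$ and $5\tau$, and its increments are $o(1)$.

The letters $c,C,L$ denote positive constants depending only on the rule and on $\tau_0$. Estimates written with $O$ or $o$ may also depend on $\kappa$ and $K$. They are uniform in time.

Let block 1 be in charge at $m$. In the first two lemmas, $n_1\le4m$ is a time such that for $m\le n<n_1$
$$h_1(n)\ge\tfrac12\kappa\sigma,\qquad H_1(n)-\max\{H_2(n),W_1(n),W_2(n)\}\ge\tfrac12\kappa\sigma . \tag{5.4}$$
At the stages $m+1,\dots,n_1$ we then have $P_1=1-o(1)$ for the logit rule and $P_1=1$ for the other rules.

Write $y=y^1$ and $h=h_1$. Let $\xi_i(n)$ be the weight of type $i$ in block 1, divided by $P_1(n)$. The *leader* is the type $i$ for which
$$f=y_i-y_{i-1}\ge0,\qquad g=y_i-y_{i+1}>0 .$$
A *run* is a maximal subinterval of $[m,n_1]$ with a constant leader.

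**Lemma 5.2** The leaders follow the cyclic order $1,2,3$. A run that starts with amplitude $h$ has length at most $13h$. Unless it is the first or the last run, its length is at least $h/4$. On every run,
$$\sum_n\exp\{-\min(f(n),g(n))/(5\tau)\}\le C\tau . \tag{5.5}$$
At times $n$ more than $C\tau$ away from both ends of a run, the leader $i$ has $\xi_i(n+1)\ge11/12$.

**Proof.** From $k\cdot y=0$ we get
$$k_{i-1}f+k_{i+1}g=6h .$$
Hence $\max(f,g)\ge h$, which is much larger than $\tau$. Direct computation from $R$ gives
$$\Delta f=P_1(k_{i+1}-6\xi_{i+1})+o(1),\qquad \Delta g=-P_1(k_{i-1}-6\xi_{i-1})+o(1).$$
Both increments are at most $6$ in absolute value. By (4.2) there is $L$ such that a type at least $L\tau$ behind the leader has conditional weight at most $1/24$. Therefore
$$g\ge L\tau\ \Rightarrow\ \Delta f\ge\tfrac12,\qquad\qquad f\ge L\tau\ \Rightarrow\ \Delta g\le-\tfrac12 .$$

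Whenever $f\le L\tau+6$, the first implication applies. So $f$ reaches $L\tau$ within $2L\tau+1$ stages and stays at least that large for the rest of the run. From then on $g$ decreases by at least $1/2$ per stage until type $i+1$ takes the lead. In particular $g\ge L\tau$, except at the last $2L\tau+1$ times of the run at most.

Outside these two short end pieces, $f$ increases and $g$ decreases at rate at least $1/2$. This proves (5.5) and the last assertion.

Every run starts with $g\le6h$. Every run but the first starts with $f\le6$, and thus with $g\ge2h-6$. The bounds on the length follow. ■

**Lemma 5.3** There are a constant $C_1$, independent of $\kappa$ and $K$, and a constant $c_1>0$, independent of $\kappa$, such that for $m\le n\le n_1$:

a) $-o(\sigma)\le h_1(n)-h_1(m)\le C_1\sigma$;

b) $h_1(n)-h_1(m)\ge c_1\sigma$ if $n-m\ge m/9$;

c) $h_2(n)=h_2(m)+o(\sigma)$.

**Proof.** Let $l$ be the number of changes of leader in $[m,n]$. We first prove
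$$c\,\nu l-o(\sigma)\le h(n)-h(m)\le C\nu l+o(\sigma). \tag{5.6}$$

*Cut-off rules.* Consider a change from $i$ to $i+1$ and put $u=y_{i+1}-y_i$. On the approach to this change, let $n'$ be the first time with $u(n')\ge-\tau(n'+1)$. Let $n''\ge n'$ be the first time with $u(n'')>\tau(n''+1)$.

At the stages $n'+1,\dots,n''$ exactly the types $i$ and $i+1$ are eligible. At each of them $u$ increases by $k_{i+2}$, and $y_{i+1}$ increases by $k_{i+2}\xi_i$. So $n''-n'\le C\tau$.

Let $\theta$ be the mean of $\xi_i$ over these stages. If there are none, put $\theta=k_i/(k_i+k_{i+1})$. The gain in amplitude at this change is
$$y_{i+1}(n'')-y_i(n')=(1-\theta)u(n')+\theta u(n'')\ge(2\theta-1)\tau(n'+1). \tag{5.7}$$
It is also at most $C\tau$.

Between two such windows only the leader is eligible, and its score is constant. Hence $h(n)-h(m)$ is the sum of the gains, up to $O(\tau)$ from incomplete windows. This gives the upper bound in (5.6).

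By lemma 5.2 we have $l=O(m/\sigma)$, so $h=O(\sigma)$ throughout. Three consecutive changes therefore take $o(m)$ stages. Over these stages the tolerance varies by a factor $1+o(1)$.

For the uniform rule $\theta=k_i/(k_i+k_{i+1})$. The coefficients $2\theta-1$ of three consecutive changes add up to
$$\frac{3-2}{3+2}+\frac{2-1}{2+1}+\frac{1-3}{1+3}=\frac1{30}. \tag{5.8}$$
So each full cycle gains at least $\tau/60$.

For the proportional rule, $\xi_i$ is the current value of $X^1_i/(X^1_i+X^1_{i+1})$. Since $RX^1=O(\sigma)$, the vector $X^1$ is within $O(\sigma)$ of a multiple of $k$. In the window of the $j$-th change its coordinates add up to at least $(j-1)\kappa\sigma/8-O(\tau)$. Thus
$$\theta=\frac{k_i}{k_i+k_{i+1}}+O(1/j).$$
After a bounded number of changes, each cycle again gains at least $\tau/60$. The earlier changes cost $O(\tau)=o(\sigma)$. This proves (5.6) for both cut-off rules.

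*Penalized rules.* Here we regard $y$, $\xi$ and $R$ as indexed by the six strategies of the block, and we restrict $\psi$ to the corresponding face of the simplex. Put
$$\Phi(y,t)=\max_\xi\{\xi\cdot y-t\psi(\xi)\},\qquad \Phi_n=\Phi(y(n-1),\tau(n)).$$
The maximizer for $\Phi_n$ is $\xi(n)$. For a Lipschitz penalty this holds because $P_1=1$. For the logit rule it follows from the explicit formula. Also $\Phi_n=h(n-1)+O(\tau)$.

Below, $r_n$ denotes errors caused by the change of the tolerance and by strategies outside $G$. They satisfy $\sum|r_n|=O(\tau)$. Since $\xi\cdot R\xi=0$, strong convexity gives
$$\Phi_{n+1}-\Phi_n\ge\tfrac\tau2\|\xi(n+1)-\xi(n)\|_1^2+r_n . \tag{5.9}$$

By lemma 5.2, around each change of leader, except possibly the first and the last, $\xi$ moves by at least $5/6$ within $C\tau$ stages. These windows are disjoint. By the Cauchy-Schwarz inequality, each of them contributes at least a constant $c>0$ to the sum of the quadratic terms in (5.9). This is the lower bound in (5.6).

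For the upper bound we show
$$\Phi_{n+1}-\Phi_n\le\frac{C P_1(n)^2}{\tau}\exp\{-\min(f,g)/(5\tau)\}+r_n, \tag{5.10}$$
with $f,g$ evaluated at time $n-1$. Put $\xi=\xi(n)$, $v=R\xi$ and $t=\tau(n)$. We have to bound $\Phi(y+P_1v,t)-\Phi(y,t)$.

For the logit rule this difference is
$$t\ln\sum_j\xi_je^{P_1v_j/t}\le \frac{CP_1^2}{t}\sum_j\xi_jv_j^2,$$
because $\xi\cdot v=0$, $|v_j|\le3$ and $t\ge\tau_0$. Let $\alpha$ be the conditional weight outside the leading type. Then $|v_j|\le3\alpha$ on the leading type, so the last sum is at most $18\alpha$. Moreover $\alpha\le5e^{-\min(f,g)/t}$.

For a penalty with Lipschitz constant $\Lambda$, the difference is at most $9/(2t)$ by strong convexity. It is zero if $\min(f,g)>2\Lambda t+6$. Indeed, both maximizers are then supported on the leading type, whose score does not change.

So (5.10) holds in both cases. By (5.5), each run contributes at most a constant $C$, apart from the $r_n$. This completes the proof of (5.6).

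*Conclusion.* The lower bound in a) is immediate. By (5.6), the run after the $j$-th change starts with amplitude at least $c\nu j$. Hence $3m\ge\sum_{j<l}c\nu j/4$, and so $\nu l\le C\sigma$. With (5.6) this completes a).

By a), every run has length at most $13(K+C_1)\sigma$. If $n-m\ge m/9$, then
$$l+1\ge \frac m{117(K+C_1)\sigma}.$$
Since $\nu m=\sigma^2$, b) follows from (5.6).

In c) only the logit rule matters, since otherwise block 2 is not played. The computations for (5.9) and (5.10) apply to block 2 as well. They show that the increments of its function $\Phi_n$ lie between $0$ and $CP_2^2/\tau$, up to errors $r_n$. By (4.2) and (5.4),
$$\sum_n\frac{P_2(n)^2}\tau\le \frac{Cm}\tau e^{-\kappa\sigma/(5\tau)}=C\sigma\cdot\frac\sigma\tau e^{-\kappa\sigma/(5\tau)}=o(\sigma).\qquad■$$

**Lemma 5.4** Suppose that at a time $n_1\in[m,4m]$ both amplitudes are $O(\sigma)$ and
$$H_1-W_1=\tfrac12\kappa\sigma+o(\sigma),\qquad H_1-H_2=\Gamma,\qquad H_1-W_2\ge m/5,$$
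where $\Gamma/\sigma$ stays between two positive constants. Put $m'=n_1+\lceil\kappa\sigma/2+3\Gamma/4\rceil$. Then, up to errors $o(\sigma)$:

- both amplitudes have the same values at $m'$ as at $n_1$;
- $H_2-H_1$ and $H_2-W_1$ equal $\Gamma/2$ at time $m'$;
- the exits receive total weight $\Gamma/2$ between $n_1$ and $m'$.

**Proof.** During these $O(\sigma)$ stages, exit 2 and the strategies outside $G$ receive total weight $o(\sigma)$. For the other thirteen strategies, subtract $H_1(n_1)$ from the scores and count time and cumulative weights from $n_1$. Divide all three by $\sigma$ and interpolate linearly.

The resulting paths are bounded and uniformly Lipschitz. It suffices to identify the heights, amplitudes and exit variables in an arbitrary subsequential limit. Let $\Gamma/\sigma\to\gamma$ along the subsequence.

In the limit $\dot z=Gx$ almost everywhere. By (4.2), the probability vector $x(t)$ is supported on the maximal coordinates of $z(t)$. At almost every time, all maximal coordinates have the same derivative as the maximum. Hence
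$$\frac d{dt}\max z=x\cdot Gx=0,$$
and the maximum stays at $0$. The same argument inside block $b$ gives $P_b\dot h_b=0$. Where $P_b=0$ we have $\dot y^b=0$. Thus both amplitudes are constant, and (4.1) becomes
$$\dot H_1=-e_1,\qquad\dot H_2=2e_1,\qquad\dot W_1=P_1-2P_2 .$$

At first only block 1 is maximal. So $P_1=1$ until $W_1$ reaches $0$ at time $\kappa/2$.

After that, $P_2=0$ as long as $H_2<0$. Since $W_1$ cannot exceed $0$, this forces $P_1=0$ and $e_1=1$. This phase lasts for a time $\gamma/2$ and ends with $H_2=0$ and $H_1=-\gamma/2$.

From then on $e_1=0$, since $H_2$ cannot exceed $0$. So $H_1$ stays at $-\gamma/2$ and $P_2=1$. After a further time $\gamma/4$ we have $W_1=-\gamma/2$. ■

**Proof of theorem 5.1.** Choose $K=25(C_1+1)$, then $c_1$ from lemma 5.3, and then $\kappa=\min(c_1,1)/25$. Put $\ell=H_1(m)-W_1(m)\in[m/8,2m]$.

Let $n_1$ be the first time at which (5.4) fails, or the total weight of the exits since $m$ exceeds $\sigma$, or $n=4m$. Up to $n_1$, lemma 5.3 and (4.1) keep $H_1$ within $O(\sigma)$ of $H_1(m)$. At each stage $W_1$ rises by $1+o(1)$ and $W_2$ falls by $2+o(1)$.

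So for $j\ge1$, each exit is less than $j\sigma$ below $H_1$ at only $O(j\sigma)$ times. Before $n_1$ it is always at least $\kappa\sigma/2$ below. By (4.2), the total weight of the exits is at most
$$O(\sigma)e^{-\kappa\sigma/(10\tau)}+\sum_{j\ge1}O(j\sigma)e^{-j\sigma/(5\tau)}=o(\sigma).$$
Hence $\bar z_1$ and $\bar z_2$ change by $o(\sigma)$. By lemma 5.3, $H_2$ changes by $o(\sigma)$, and $h_1$ and $H_1$ decrease by at most $o(\sigma)$.

It follows that the interval can end only because exit 1 catches up. Thus $n_1=m+\ell+o(m)$, and at that time
$$H_1-W_1=\tfrac12\kappa\sigma+O(1),\qquad H_1-W_2=2\ell+o(m).$$
By lemma 5.3, both $h_1(n_1)$ and $\Gamma=H_1(n_1)-H_2(n_1)$ lie between $c_1\sigma$ and $(K+C_1+o(1))\sigma$.

Apply lemma 5.4. Then $m'=m+\ell+o(m)\in[1.1m,4m]$, and therefore
$$1.04\,\sigma\le\sigma(m')\le4\sigma .$$
We check that block 2 is in charge at $m'$.

- The upper bounds in (5.1) and (5.2) hold because $1.04K=K+C_1+1$.
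- The lower bounds hold because $h_2\ge(5\kappa-o(1))\sigma$, $h_1\ge(25\kappa-o(1))\sigma$ and $\Gamma/2\ge12\kappa\sigma$.
- Condition (5.3) holds because
$$\frac{H_2(m')-W_2(m')}{m'}=\frac{2\ell}{m+\ell}+o(1),\qquad \frac29\le\frac{2\ell}{m+\ell}\le\frac43 .$$

Finally, the exits have received total weight $\Gamma/2+o(\sigma)\le K\sigma$. ■

**Corollary 5.5** Suppose that a block is in charge at an $\varepsilon_0$-admissible time. For a penalized rule, suppose also that $\delta\le1/2$. Then the probability of block 1 under $p(n)$, and under $q(n)$, has the limit points $1/3$ and $2/3$.

**Proof.** The ratio $\tau(n)/\sigma(n)$ is non-increasing, so all later times are admissible. Theorem 5.1 gives times $m_j$ with $m_{j+1}\ge1.1m_j$ at which the blocks are alternately in charge.

Let $j\to\infty$. Since $\sigma(m_j)$ grows geometrically, the total weight outside the blocks up to time $m_j$ is $O(\sigma(m_j))=o(m_j)$. By (4.1) and (5.1), both heights are $o(m_j)$.

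Let block $b$ be in charge at $m_j$, and let $T_1,T_2$ be the cumulative weights of the blocks. By (5.2) we have $W_{b'}=o(m_j)$. By (4.1) this means
$$T_{b'}-2T_b=o(m_j).$$
Since $T_1+T_2=m_j-o(m_j)$, we get $T_b/m_j\to1/3$. ■

## 6 The proof of theorem 2.4

It remains to put block 1 in charge at an admissible time.

For an integer $n_0$ write $\sigma=\sigma(n_0)$ and $\tau=\tau(n_0)$. Choose a score vector $z^\circ$ on $G$, equal on identical strategies, with
$$H_1=0,\qquad h_1=h_2=\sigma,\qquad H_2=W_2=-\sigma,\qquad W_1=-n_0 .$$
It satisfies (5.1)-(5.3) at time $n_0$, with room for errors $o(\sigma)$. When $\sigma/n_0$ is small, its coordinates lie in $[-n_0,0]$. The numbers
$$\zeta_i=20+z^\circ_i/n_0$$
then lie in $[19,20]$, and their maximum is $20$.

In cases a), b) and c) we take $\tau_0=1$ if $\delta>0$ and $\tau_0=ad$ if $\delta=0$. In these cases $\tau\ge\tau_0$ holds, and $\tau/\sigma$ is as small as we wish, once $n_0$ is large and $d_0$ is small.

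**Case b).** Apply the rule at the first stage too. Each stage acts on the score vectors by a map $z\mapsto z+Gx(z)$, where $x(z)$ is continuous and bounded. This map preserves the subspace on which identical strategies have equal scores. By Brouwer's theorem, applied to $z\mapsto z'-Gx(z)$, it takes every value $z'$ in that subspace.

Hence some $z(0)$ leads to $z(n_0)=z^\circ$. Corollary 5.5 applies.

**Case a).** Add to $G$ strategies of *levels* $1,\dots,n_0$, with $N^{n_0+1-l}$ identical strategies at level $l$. Strategy $i$ of $G$ wins $\zeta_i$ against every added strategy. A higher level wins $20-\eta$ against a lower one, and equal levels draw. Here $\eta$ is chosen with
$$\frac{\tau(n_0+1)}{n_0}<\eta<\frac{\tau(n_0)}{n_0-1}<1 .$$
This is possible for large $n_0$, since $\tau(n+1)/n$ decreases strictly to $0$. The enlarged game is skew-symmetric and has $a=40$.

Keep $n_0$ fixed and let $N\to\infty$. We claim that at each stage $n\le n_0$ the levels $n,\dots,n_0$ are eligible, and the combined weight of the levels $1,\dots,n$ tends to $1$.

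For $n=1$ this follows from the standard start. Suppose that it holds before stage $n$. Then the maximal score at time $n-1$ tends to $20(n-1)$, and the scores of the levels $n,\dots,n_0$ tend to $(20-\eta)(n-1)$. These levels are eligible because $\eta(n-1)<\tau(n)$.

In particular, level $n$ has been eligible at every stage so far. Therefore no strategy receives more weight at stage $n$ than a strategy of level $n$. For the uniform rule this is clear. For the proportional rule, the cumulative weights start out equal, and each stage multiplies those of the eligible strategies by a common factor greater than $1$ and leaves the others unchanged.

Level $n$ outnumbers the higher levels and $G$ together by a factor of order $N$. This proves the claim.

Thus the scores on $G$ at time $n_0$ tend to $20n_0+z^\circ$, and $X^1,X^2$ tend to $0$. For large $N$, block 1 is in charge. Every added strategy has score at most $(20-\eta)n_0$, so it is ineligible at stage $n_0+1$.

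While only $G$ is played, the distance of each added strategy to the maximum grows by at least $19-3=16$ per stage. The tolerance grows by less than $1$ per stage. So the added strategies never return, and corollary 5.5 applies.

**Cases c) and d).** Add to $G$ a single class of $N$ identical strategies, against which strategy $i$ of $G$ wins $\zeta_i$. Again $a=40$. We consider a sequence of parameters with $\delta\le1/2$, $\tau\ge\tau_0$, $\tau/\sigma\to0$ and
$$\ln N=20n_0/\tau+O(1). \tag{6.1}$$

Let $f_i(n)$ be the score of strategy $i$ of $G$ minus the score of an added strategy. Then $f_i(0)=0$. Whatever is played, the increments of $f_i$ lie in $[16,23]$.

The logarithm of the ratio between the weight of $G$ and the weight of the added class at stage $n$ is
$$Q(n)=\ln\sum_i e^{f_i(n-1)/\tau(n)}-\ln N .$$
Since $\tau(n+1)/\tau(n)\le1+\delta/n$ and $16-23\delta\ge4$,
$$\frac4{\tau(n+1)}\le Q(n+1)-Q(n)\le\frac{23}{\tau(n+1)}. \tag{6.2}$$

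Let $n_*$ be the first stage with $Q\ge0$. From $16n\le f_i(n)\le23n$ and (6.1) we get $n_0/2\le n_*\le2n_0$. By (6.2), $Q(n_*)=O(1)$, and the total weight of $G$ before $n_*$ is $O(\tau)$.

Therefore $f_i(n_*-1)=\zeta_in_*+O(\tau)$. Substituting this in $Q(n_*)=O(1)$ gives $n_*/\tau(n_*)=n_0/\tau+O(1)$. Hence
$$n_*=n_0+O(\tau).$$

Take $m=n_0+\lceil\sqrt{\tau\sigma}\,\rceil$. The scores on $G$ at time $m$ are $20n_0+z^\circ+o(\sigma)$, so block 1 is in charge.

By (6.2), the added class has weight at most $\exp\{-4(n-n_*)/\tau(n)\}$ at each stage $n>m$. This is uniformly $o(1)$. Its sum over $m<n\le2n_*$ is $o(\tau)$. For $n>2n_*$ it is at most $e^{-2\sqrt n}$, so the remaining sum is $o(1)$. Thus $m$ is $\varepsilon_0$-admissible far enough along the sequence, and corollary 5.5 applies.

For c), take $N=\lceil e^{20n_0/\tau}\rceil$.

For d), take
$$\delta=\tfrac12,\qquad d=\frac1{c\sqrt{\ln r}},\qquad N=r-14,\qquad n_0=\lceil(2d\ln N)^2\rceil .$$
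As $r\to\infty$ we have $\tau\to80/c^2$ and $\tau/\sigma=40d\to0$, and (6.1) holds. So the argument applies with $\tau_0=40/c^2$. Finally, replace each pay-off $a_{ij}$ by $(a_{ij}+20)/40$. This puts the pay-offs in $[0,1]$, leaves the updates unchanged, and makes the learning rate $c\sqrt{\ln r/n}$. ■

## 7 Conclusions and remarks

In the game $G$, the behaviour of the strategies is governed by a comparison of two scales. Under the penalized rules of theorem 2.4, a cycle raises the amplitude by a constant. The amplitude then has order $\sqrt n$, and a tolerance of larger order absorbs it. Under the cut-off rules, the non-zero sum (5.8) makes each cycle gain a fixed fraction of the tolerance itself. The amplitude then has order $\sqrt{n\tau(n)}$, which outgrows every tolerance of the form (2.1).

For computation, theorem 2.3 supplies a rule with the property hoped for from the proportional rule. With pay-offs in $[0,1]$, take
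$$\lambda_i(n)\propto e^{2U_i(n-1)/\sqrt n},\qquad \mu_j(n)\propto e^{-2V_j(n-1)/\sqrt n}.$$
This stores $O(r+s)$ numbers. In every game, both the updates and their averages converge to the optimal strategies of maximal entropy.

Three questions remain open. For the logit rule with $\delta=1/2$ and $d_0<d<1/2$, the updates can diverge, but we have not decided whether the averages can. The games that we use for the standard start contain very many identical strategies, and we do not know how small they can be made. Finally, our players update with mixed strategies, and the results do not cover updates based on sampled pure strategies.
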